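\documentclass{elsarticle}
\usepackage{amsmath,amssymb,amsthm,hyperref}
\biboptions{authoryear}
\allowdisplaybreaks

\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\var}{\mathbf{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Risk}{\mathcal{R}}
\newcommand{\Id}{\mathrm{Id}}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem*{asm}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\begin{frontmatter}

\title{Unbiased drift estimation in CKLS model on a fixed time interval}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let a solution of $dr_t=(a-br_t)dt+\sigma r_t^\beta dW_t$ be observed continuously on $[0,T]$.
We ask whether $(a,b)$ can be estimated without bias, and with how small a variance.
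For $\beta\in(\frac12,1)$ we construct an unbiased estimator for every $T>0$ and prove that the minimal variance has exact order $T^{-5}$ as $T\to0$, whereas the Cram\'er--Rao bound has order $T^{-2}$.
A modified unbiased estimator is asymptotically equivalent to the maximum likelihood estimator as $T\to\infty$.
For $\beta=\frac12$ unbiased estimators exist too, but the minimal variance is $\exp\{(2r_0/\sigma^2+o(1))/T\}$.
For $\beta=0$ no unbiased estimator has finite variance.
\end{abstract}

\begin{keyword}
CKLS model \sep CIR process \sep continuous observations \sep unbiased estimation \sep Barankin bound
\MSC[2020] 60H10 \sep 60H07 \sep 62F10 \sep 62M05
\end{keyword}

\end{frontmatter}

\section{Introduction}

The subject of this paper is the equation
\begin{equation}\label{sde}
dr_t=(a-br_t)\,dt+\sigma r_t^\beta\,dW_t
\end{equation}
with a Wiener process $W$ and a nonrandom initial value $r_0>0$.
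It was proposed as a model of interest rates by \cite{CKLS} and is called the CKLS model.
It contains the Vasicek model ($\beta=0$), the Cox--Ingersoll--Ross (CIR) model ($\beta=\frac12$) and the Brennan--Schwartz model ($\beta=1$).

For $\beta\in(\frac12,1)$, \cite{MRD} established the strong consistency and asymptotic normality of the maximum likelihood estimator of $(a,b)$, and introduced a second estimator based on time averages.
\cite{PR} obtained the limit law and the convergence of moments of the latter.
The simulations of \cite{MRD} show an upward bias of both estimators at moderate $T$.
For the Vasicek and CIR models, expansions and approximate corrections of this bias are given, e.\,g., in \cite{TangChen,Yu}.
Exact results are known for a single unknown parameter when the observation stops at an unbounded random time \cite[Ch.~17]{LS}, and for the median instead of the mean in autoregression \citep{Andrews}.
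To our knowledge, it has not been asked whether $(a,b)$ has an exactly unbiased estimator when $T$ is fixed.

We answer this question and find how the minimal variance $\Risk_T$ of an unbiased estimator of $a$ or $b$, defined in \eqref{risk}, behaves on short intervals:
\[
\begin{array}{ll}
\tfrac12<\beta<1: & \Risk_T<\infty\text{ for all }T,\quad \Risk_T\asymp T^{-5}\text{ as }T\to0;\\[3pt]
\beta=\tfrac12: & \Risk_T<\infty\text{ for all }T,\quad T\log\Risk_T\to2r_0/\sigma^2\text{ as }T\to0;\\[3pt]
\beta=1: & T\log\Risk_T\to\infty\text{ as }T\to0;\\[3pt]
\beta=0: & \Risk_T=\infty\text{ for all }T.
\end{array}
\]
The lower bounds apply to arbitrary measurable estimators, and the upper bounds come from explicit ones.
Thus the cost of unbiasedness is polynomial throughout the open interval considered by \cite{MRD}, and at least exponential at both its endpoints.
Inside this interval we also show that the cost disappears as $T\to\infty$.

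Section~\ref{sec:prel} collects the notation and some estimates.
The case $\beta\in(\frac12,1)$ is treated in Section~\ref{sec:ckls}.
Section~\ref{sec:cir} gives a different construction for the CIR process.
The lower bounds for $\beta=0,\frac12,1$ are proved in Section~\ref{sec:lower}.

\section{Preliminaries}\label{sec:prel}

The following condition is in force throughout.

\begin{asm}
The numbers $\sigma>0$, $r_0>0$ and $\beta\in\{0\}\cup[\frac12,1]$ are known, and $\theta=(a,b)\in\Theta=(0,\infty)^2$.
\end{asm}

Let $g(\theta)$ stand for either $a$ or $b$.
An \emph{unbiased estimator} of $g$ is a Borel functional $\zeta$ of $\{r_t,t\in[0,T]\}$ such that $\E_\theta\zeta^2<\infty$ and $\E_\theta\zeta=g(\theta)$ for all $\theta\in\Theta$.
Fix a compact rectangle $K\subset\Theta$ with nonempty interior, which may be arbitrarily small or large, and put
\begin{equation}\label{risk}
\Risk_T=\inf\Big\{\sup_{\theta\in K}\var_\theta\zeta:\ \zeta\text{ is an unbiased estimator of }g\Big\},\qquad\inf\emptyset=\infty.
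\end{equation}
All our results hold for both choices of $g$ and for every $K$, and our estimators do not depend on $K$.

We also fix an arbitrary $T_0\ge1$.
The letters $c,C,N$ denote positive constants that may change from line to line and do not depend on $T$.
They may depend on $r_0$, except in bounds where $r_0$ is displayed.
We write $\langle x\rangle=x+1/x$ and denote the norm in $L^p(\Prob_\theta)$ by $\|\cdot\|_p$.

Let $Q$ be the law of $r$ for $a=b=0$. The likelihood function is
\begin{equation}\label{lik}
L(\theta)=\exp\Big\{\int_0^T\frac{a-br_t}{\sigma^2r_t^{2\beta}}\,dr_t-\frac12\int_0^T\frac{(a-br_t)^2}{\sigma^2r_t^{2\beta}}\,dt\Big\}.
\end{equation}
We use this formula for all $\theta\in\mathbb C^2$.
For a compact interval $J\subset(0,\infty)$ containing $r_0$ in its interior, set
\[
\Omega_J=\{r_t\in J\text{ for all }t\le T\},\qquad
\rho_J=\min_{x\in\partial J}\Big|\int_{r_0}^x\frac{du}{\sigma u^\beta}\Big|.
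\]

\begin{prop}\label{p:loc}
Let $T\le1$.
\begin{enumerate}
\item On $\Omega_J$ we have $d\Prob_\theta=L(\theta)\,dQ$ for $\theta\in\Theta$, and $\log L$ is a quadratic polynomial in $\theta$ whose coefficients are bounded by a constant depending on $J$.
\item $\sup_{\theta\in K}\Prob_\theta(\Omega_J^c)\le C_J\exp\{-\rho_J^2/(2T)\}$.
\end{enumerate}
\end{prop}

\begin{proof}
The first statement follows from Girsanov's theorem, applied after modifying the coefficients away from $J$, and from It\^o's formula, which removes the stochastic integral from \eqref{lik}.
Until $r$ leaves $J$, the process $\int_{r_0}^{r_t}\sigma^{-1}u^{-\beta}du$ is the sum of $W$ and a term with bounded derivative.
Hence $\Omega_J^c$ implies $\max_{t\le T}|W_t|\ge\rho_J-CT$, an event of probability at most $2\exp\{C\rho_J-\rho_J^2/(2T)\}$.
\end{proof}

For $\beta\in(\frac12,1)$ the process $r$ is strictly positive and ergodic, and its stationary density
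\[
p_\infty(x)=\mathrm{const}\cdot x^{-2\beta}\exp\Big\{\frac2{\sigma^2}\Big(\frac{ax^{1-2\beta}}{1-2\beta}-\frac{bx^{2-2\beta}}{2-2\beta}\Big)\Big\}
\]
has moments of all real orders \cite[Prop.~2.1]{MRD}.
We need two standard estimates; for the first one compare \cite[Lemma~4.2, Remark~4.3]{PR}.

\begin{prop}\label{p:mom}
Let $\beta\in(\frac12,1)$ and $p\ge2$.
\begin{enumerate}
\item Uniformly in $\theta\in K$,
$\ \sup_{t\ge0}\E_\theta\langle r_t\rangle^p+\E_\theta\max_{t\le T_0}\langle r_t\rangle^p\le C\langle r_0\rangle^N$.
\item For fixed $\theta\in\Theta$, $\lambda\in\R$, and all $s\ge0$, $t\ge1$,
\[
\Big\|\frac1t\int_s^{s+t}r_u^\lambda\,du-\int_0^\infty x^\lambda p_\infty(x)\,dx\Big\|_p\le Ct^{-1/2}.
\]
\end{enumerate}
\end{prop}

\begin{proof}
The generator of $r$ satisfies
\[
\mathcal Ax^\lambda=\lambda ax^{\lambda-1}-\lambda bx^\lambda+\tfrac12\lambda(\lambda-1)\sigma^2x^{\lambda-2+2\beta}.
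\]
Since $1<2\beta<2$, we get $\mathcal Ax^\lambda\le C-cx^\lambda$ whenever $|\lambda|\ge2$.
It\^o's formula with localization gives $\sup_t\E_\theta r_t^\lambda\le r_0^\lambda+C$.
Doob's inequality for the martingale part of $r^\lambda$ then bounds the maximum.

For the second statement, put $f(x)=x^\lambda-\int y^\lambda p_\infty(y)dy$ and $q(x)=\frac12\sigma^2x^{2\beta}p_\infty(x)$, so that $q'=(a-bx)p_\infty$.
A function $F$ with
\[
F'(x)=\frac1{q(x)}\int_0^xfp_\infty=-\frac1{q(x)}\int_x^\infty fp_\infty
\]
solves $\mathcal AF=f$.
By l'H\^opital's rule, for every real $\lambda$ we have $\int_0^xy^\lambda p_\infty dy\sim x^\lambda q(x)/a$ as $x\to0$ and $\int_x^\infty y^\lambda p_\infty dy\sim x^{\lambda-1}q(x)/b$ as $x\to\infty$.
Thus $|F|+|F'|\le C\langle x\rangle^N$.
It remains to apply It\^o's formula to $F(r_t)$, the Burkholder--Davis--Gundy inequality and the first statement.
\end{proof}

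\section{Unbiased estimation of drift parameters for $\frac12<\beta<1$}\label{sec:ckls}

In this section we construct an unbiased estimator, prove that its variance has the optimal order on short intervals, and adapt it to long ones.
Put
\[
\gamma=\frac\beta{1-\beta}>1,\quad X_t=\frac{r_t^{1-\beta}}{\sigma(1-\beta)},\quad
A=\frac{a}{\sigma(\sigma(1-\beta))^\gamma},\quad B=(1-\beta)b,
\]
and $x_0=X_0$. It suffices to estimate $(A,B)$. By It\^o's formula,
\[
dX_t=\Big(\mu(X_t)-\frac\gamma{2X_t}\Big)dt+dW_t,\qquad\mu(x)=Ax^{-\gamma}-Bx,
\]
and
\begin{equation}\label{lik2}
L(\theta)=h(X_T)\exp\Big\{-\frac12\int_0^TV(X_t)\,dt\Big\},\qquad h(x)=\exp\int_{x_0}^x\mu(y)\,dy,
\end{equation}
where $V=\mu^2+\mu'-\gamma\mu/x$, that is,
\begin{equation}\label{V}
V(x)=A^2x^{-2\gamma}-2\gamma Ax^{-\gamma-1}-2ABx^{1-\gamma}+(\gamma-1)B+B^2x^2.
\end{equation}
Since $X$ stays positive, Girsanov's theorem on the events $\Omega_J$, $J\uparrow(0,\infty)$, shows that the law of $X$ has density $Z=Z_0L(\theta)\mathbf1_{\{\min X>0\}}$ with respect to the Wiener measure started at $x_0$, where
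\[
Z_0=\Big(\frac{X_T}{x_0}\Big)^{-\gamma/2}\exp\Big\{-\frac{\gamma(\gamma+2)}8\int_0^T\frac{dt}{X_t^2}\Big\}.
\]

\subsection{Construction of the estimator}

The natural parameter of an exponential family can be estimated without bias by integration by parts, see \cite{Hudson}.
We do this on the path space, inverting a Gram matrix as in the Malliavin calculus \cite[Sec.~2.1]{Nualart}; see \cite{PrivRev} for another use of that calculus in drift estimation.
What is specific to our model is that the five exponents in \eqref{V} are distinct, so that the terms linear in $(A,B)$ can be separated from the quadratic ones.

Let $T\le T_0$, $\eps=\sqrt T$, and write $X_{Ts}=x_0+\eps w_s$, $s\in[0,1]$.
Denote by $\mathcal O$ the open subset of $\{w\in C[0,1]:w_0=0\}$ on which $x_0+\eps w>0$ and $w\not\equiv0$. Put
\[
\Xi=2+\max_{[0,T]}X+\frac1{\min_{[0,T]}X}+[w]_{1/3}+\frac1{\|w\|_\infty},
\]
where $[\,\cdot\,]_{1/3}$ is the H\"older seminorm. Note that $\|w\|_\infty\le[w]_{1/3}\le\Xi$.

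\begin{lem}\label{l:Xi}
For every $p\ge2$, $\E_\theta\Xi^p\le C\langle r_0\rangle^N$ uniformly in $T\le T_0$ and $\theta\in K$.
\end{lem}

\begin{proof}
Proposition~\ref{p:mom} gives such a bound for $\max X$, for $1/\min X$, and hence for $M=\eps\max_{t\le T}|\mu(X_t)-\gamma/(2X_t)|$.
The path $w$ is the sum of the Wiener process $\widetilde W_s=\eps^{-1}W_{Ts}$ and a function with Lipschitz constant $M$. This gives the bound for $[w]_{1/3}$.
If $y\le1$, $\|w\|_\infty\le y^2$ and $M\le1/y$, then $\max_{s\le y^3}|\widetilde W_s|\le2y^2$.
By the small ball estimate for the Wiener process, for every $n$,
\[
\Prob_\theta(\|w\|_\infty\le y^2)\le Ce^{-c/y}+y^n\,\E_\theta M^n,
\]
which bounds the moments of $1/\|w\|_\infty$.
\end{proof}

For $s\in[0,1]$ let $e_s(t)=s\wedge t$ and $\nabla_sG(w)=\frac d{dy}G(w+ye_s)\big|_{y=0}$.
Consider a functional $G$ on $\mathcal O$, which may also depend on $\eps$, $x_0$ and some time variables in $[0,1]$.
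We call it \emph{regular} if all derivatives $\nabla_{s_1}\cdots\nabla_{s_n}G$, $n\ge0$, exist, are jointly continuous in $w$ and in all time variables, and are bounded by $C_n\Xi^{N_n}$ with constants independent of $\eps$, $x_0$ and the time variables.
Sums, products, the operators $\nabla_s$ and integration over a time variable preserve regularity.
The functionals $w_s$, $X_{Ts}^\lambda$ ($\lambda\in\R$), $\log Z_0$ and $\log L(\theta)$ are regular.
Define
\[
\nabla_s^*G=(w_s-\nabla_s\log Z_0)\,G-\nabla_sG.
\]
This operator preserves regularity and does not involve $\theta$.

\begin{lem}\label{l:ibp}
If $G$ is regular, then $\E_\theta\nabla_s^*G=\E_\theta[G\,\nabla_s\log L(\theta)]$.
\end{lem}

\begin{proof}
We may assume $s>0$. Write $w=w^\perp+ye_s$ with $y=w_s/s$.
Under the Wiener measure, $y$ is $\mathcal N(0,1/s)$ and independent of $w^\perp$.
For fixed $w^\perp\not\equiv0$, the set of $y$ for which $w\in\mathcal O$ is a half-line $(y_*,\infty)$, and on it $0<\min X\le\eps(y-y_*)$.
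The function $F(y)=GZe^{-sy^2/2}$ satisfies there
\[
F'(y)=\big(G\,\nabla_s\log L(\theta)-\nabla_s^*G\big)Ze^{-sy^2/2}.
\]
By Lemma~\ref{l:Xi} and Fubini's theorem, $F$, $F'$ and $F/\min X$ are integrable over $(y_*,\infty)$ for almost every $w^\perp$.
Hence $F$ has finite limits at both ends.
The limit at $\infty$ is zero because $F$ is integrable, and the limit at $y_*$ is zero because $F(y)/(y-y_*)$ is integrable.
So $\int F'\,dy=0$, and we integrate over $w^\perp$.
\end{proof}

Let $\chi_1,\dots,\chi_4$ be the basis of the span of $e^{-2\gamma z}$, $e^{-(\gamma+1)z}$, $e^{(1-\gamma)z}$, $e^{2z}$ for which
\begin{equation}\label{chi}
\chi_j(z)=\frac{z^{j-1}}{(j-1)!}+O(z^4),\qquad z\to0.
\end{equation}
It exists because the corresponding Vandermonde determinant is nonzero. Put
\[
z_s=\frac1\eps\log\frac{X_{Ts}}{X_T},\qquad f_j(s)=\frac{\eps^{1-j}\chi_j(\eps z_s)}{X_{Ts}},\quad j=1,\dots,4.
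\]
The functional $z_s$ is regular, since $|z_s|\le2\Xi^2$ and $\nabla_tz_s=(s\wedge t)/X_{Ts}-t/X_T$.
By \eqref{chi}, the function $z\mapsto\eps^{1-j}\chi_j(\eps z)$ and each of its derivatives are bounded by $C(1+|z|)^3e^{C\eps|z|}$.
As $e^{\eps|z_s|}\le\Xi^2$, it follows that $f_j(s)$ is regular and $[f_j]_{1/3}\le C\Xi^N$.

Let $\nu_0$ be the unit mass at $s=1$, let $\nu_j(ds)=f_j(s)ds$ for $j=1,\dots,4$, and define
\[
\Gamma_{ij}=\iint(s\wedge t)\,\nu_i(ds)\,\nu_j(dt)=\int_0^1\nu_i([t,1])\,\nu_j([t,1])\,dt,\qquad0\le i,j\le4.
\]

\begin{lem}\label{l:gram}
The matrix $\Gamma$ is invertible on $\mathcal O$, and the entries $\Gamma^{ij}$ of its inverse are regular.
\end{lem}

\begin{proof}
Take a unit vector $u=(u_0,\bar u)\in\R\times\R^4$ and put $\varphi(t)=u_0+\sum_{j=1}^4u_j\int_t^1f_j(s)ds$.
Then $u^\top\Gamma u=\int_0^1\varphi^2dt$, $\varphi(1)=u_0$ and $\varphi'(s)=-\Phi(z_s)/X_{Ts}$, where
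\[
\Phi(z)=\sum_{j=1}^4u_j\eps^{1-j}\chi_j(\eps z)=\sum_{j=1}^4\frac{u_jz^{j-1}}{(j-1)!}+O(|\bar u|z^4)\quad\text{for }|z|\le1,
\]
uniformly in $\eps$.
The range of $z_s$ is an interval that contains $0$ and has length at least $\|w\|_\infty/\max X>0$.
Since $\Phi$ is analytic, $\varphi\equiv0$ would force $u=0$. So $\Gamma$ is invertible.

It is now enough to prove that $u^\top\Gamma u\ge c\,\Xi^{-N}$ when $\Xi<\infty$.
Let $\ell=c_1\Xi^{-2}$ with a small constant $c_1\le\frac12$. The range of $z_s$ contains $[0,\ell]$ or $[-\ell,0]$.
On this interval the cubic polynomial above has maximal modulus at least $c|\bar u|\ell^3$, by the equivalence of norms on cubic polynomials, while the remainder is at most $C|\bar u|\ell^4$.
For small $c_1$ we get $\|\varphi'\|_\infty\ge c|\bar u|\,\Xi^{-7}$, and therefore
\[
\|\varphi\|_\infty+\|\varphi'\|_\infty\ge c\,\Xi^{-7}.
\]
On an interval of length $d\le1$ containing a point $t$, the function $\varphi$ differs from its tangent line at $t$ by at most $[\varphi']_{1/3}d^{4/3}$.
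The $L^2$ norm of that line over the interval is at least $cd^{1/2}(|\varphi(t)|+d|\varphi'(t)|)$. Hence
\[
\|\varphi\|_\infty+\|\varphi'\|_\infty\le Cd^{-3/2}\|\varphi\|_{L^2[0,1]}+Cd^{1/3}[\varphi']_{1/3}.
\]
Since $[\varphi']_{1/3}\le C\Xi^N$, the choice $d=c_2\Xi^{-3(N+7)}$ with a small $c_2$ gives the required bound.
\end{proof}

For regular $G$ and $j=0,\dots,4$ define the regular functionals
\[
S_jG=\nabla_1^*(\Gamma^{j0}G)+\sum_{i=1}^4\int_0^1\nabla_s^*\big(\Gamma^{ji}f_i(s)G\big)\,ds.
\]
Introduce also the polynomial
\[
\pi(z)=\Big(1+\frac z{2\gamma}\Big)\Big(1+\frac z{\gamma-1}\Big)\Big(1-\frac z2\Big)=1+\pi_1z+\pi_2z^2+\pi_3z^3
\]
and the operator
\begin{equation}\label{S}
S=\eps^{-2}S_0S_0-2\sum_{j=1}^3\pi_j\,\eps^{-j-2}S_j.
\end{equation}
Our estimators of $A$ and $B$ are
\[
A_T^\circ=\frac{S(X_T^{\gamma+1})-\eps^{-1}S_0(X_T^\gamma)}{2\gamma+2},\qquad
B_T^\circ=\frac{S(1)-(2\gamma+3)\,\eps^{-1}S_0(X_T^{-1})}{2\gamma+2}.
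\]
They involve only the endpoints and ordinary iterated integrals of the observed path.
Let $\theta_T^\circ$ be the corresponding estimator of $(a,b)$.

\begin{thm}\label{t:unb}
For all $T>0$ and $\theta\in\Theta$ we have $\E_\theta\theta_T^\circ=\theta$. Moreover, for every $p\ge2$,
\[
\sup_{\theta\in K}\|\theta_T^\circ\|_p\le C\langle r_0\rangle^NT^{-5/2},\qquad T\le T_0.
\]
\end{thm}

\begin{proof}
By \eqref{S}, the components of $\eps^5\theta_T^\circ$ are regular, so the moment bound follows from Lemma~\ref{l:Xi}.

Let $\vartheta=x\frac d{dx}$. By \eqref{V} and \eqref{chi},
$xV'(x)=\sum_{j=1}^4(\vartheta^jV)(X_T)\,\chi_j(\log(x/X_T))$.
Therefore \eqref{lik2} gives
\[
\nabla_s\log L(\theta)=\eps s\mu(X_T)-\frac{\eps^3}2\int_0^1(s\wedge t)V'(X_{Tt})\,dt=\sum_{j=0}^4\tau_j\int(s\wedge t)\,\nu_j(dt),
\]
where $\tau_0=\eps\mu(X_T)$ and $\tau_j=-\frac12\eps^{j+2}(\vartheta^jV)(X_T)$ for $j\ge1$.
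By Lemma~\ref{l:ibp} and Fubini's theorem,
\begin{equation}\label{Sj}
\E_\theta S_jG=\E_\theta\Big[G\sum_{i,l=0}^4\Gamma^{ji}\Gamma_{il}\tau_l\Big]=\E_\theta[\tau_jG].
\end{equation}
Next, $\nabla_s\tau_0=\eps^2s\mu'(X_T)$ and $\sum_i\Gamma^{0i}\int s\,\nu_i(ds)=\sum_i\Gamma^{0i}\Gamma_{i0}=1$.
The product rule thus yields $S_0(\tau_0G)=\tau_0S_0G-\eps^2\mu'(X_T)G$.
Applying \eqref{Sj} to $S_0G$ and to $\tau_0G$, we obtain
\begin{equation}\label{S00}
\E_\theta S_0S_0G=\E_\theta[\tau_0S_0G]=\eps^2\,\E_\theta\big[(\mu^2+\mu')(X_T)\,G\big].
\end{equation}

The operator $\pi(\vartheta)$ multiplies $x^\lambda$ by $\pi(\lambda)$.
It annihilates the three terms of \eqref{V} that are quadratic in $(A,B)$, and $\pi(-\gamma-1)=-(\gamma+3)/(2\gamma)$. Hence
\[
\pi(\vartheta)V=(\gamma+3)Ax^{-\gamma-1}+(\gamma-1)B.
\]
Since $\mu^2+\mu'=V+\gamma\mu/x$, formulas \eqref{S}--\eqref{S00} give
\begin{align*}
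\E_\theta SG&=\E_\theta\big[(\pi(\vartheta)V+\gamma\mu/x)(X_T)\,G\big]=\E_\theta\big[\big((2\gamma+3)AX_T^{-\gamma-1}-B\big)G\big],\\
\eps^{-1}\E_\theta S_0(G/X_T)&=\E_\theta\big[\big(AX_T^{-\gamma-1}-B\big)G\big].
\end{align*}
Taking $G=X_T^{\gamma+1}$ and $G=1$, we get $\E_\theta A_T^\circ=A$ and $\E_\theta B_T^\circ=B$.
As $K$ and $T_0$ are arbitrary, this holds for all $\theta$ and $T$.
\end{proof}

\subsection{Estimation on a short interval}

The order of the variance in Theorem~\ref{t:unb} cannot be improved.
Following \cite{Barankin}, we test an arbitrary unbiased estimator against a linear combination of likelihoods.
The point is that a suitable combination vanishes to the fifth order in $\sqrt T$.

\begin{thm}\label{t:five}
Let $\beta\in(\frac12,1)$. Then $cT^{-5}\le\Risk_T\le CT^{-5}$ for all sufficiently small $T$.
\end{thm}

\begin{proof}
Only the lower bound remains to be proved.
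Put $m_j=\mu^{(j)}(x_0)$ and $v_j=V^{(j)}(x_0)$; these are polynomials in $\theta$. Let
\[
\mathcal E=\operatorname{span}\{1,\ m_0,\ v_0,\ v_1,\ v_2,\ m_0v_0,\ m_0v_1,\ v_0^2\}.
\]

We first check that $g\notin\mathcal E$.
The linear forms $m_0$ and $m_1$ are independent.
The quadratic parts of $v_0,v_1,v_2$ are $m_0^2$, $2m_0m_1$ and $2m_1^2+2m_0m_2$, and they are linearly independent.
Suppose that a combination of the eight generators is affine in $\theta$.
Its terms of degree four show that $v_0^2$ is absent.
Then the terms of degree three exclude $m_0v_0$ and $m_0v_1$, and those of degree two exclude $v_0,v_1,v_2$.
So the affine elements of $\mathcal E$ are spanned by $1$ and $m_0$.
As $m_0$ is proportional to $a-br_0$, neither $a$ nor $b$ belongs to $\mathcal E$.
Evaluations at points of $K$ span the dual of any finite-dimensional space of polynomials.
Hence there are $\theta_1,\dots,\theta_n\in K$ and $c_1,\dots,c_n\in\R$, independent of $T$, such that
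\begin{equation}\label{test}
\sum_ic_ig(\theta_i)=1,\qquad\sum_ic_iP(\theta_i)=0\quad\text{for all }P\in\mathcal E.
\end{equation}

Next we expand the likelihood. By \eqref{lik2}, $L(\theta)$ is the value at $y=\eps$ of
\begin{equation}\label{taylor}
y\mapsto h(x_0+yw_1)\exp\Big\{-\frac{y^2}2\int_0^1V(x_0+yw_s)\,ds\Big\}.
\end{equation}
Assign weight $1$ to $m_0$ and weight $j+2$ to $v_j$.
The function $h$ solves the linear equation
\[
h''=Vh+\gamma h'/x,\qquad h(x_0)=1,\quad h'(x_0)=m_0.
\]
By induction, $h^{(l)}(x_0)$ is a combination of monomials in $m_0,v_0,v_1,\dots$ of weight at most $l$ and of degree at most one in $m_0$.
The $l$th derivative at $y=0$ of the second factor in \eqref{taylor} is a combination of monomials in $v_0,v_1,\dots$ of weight $l$.
The monomials of weight at most four and of degree at most one in $m_0$ are exactly the generators of $\mathcal E$.
Thus, for each $w$, the Taylor coefficients of \eqref{taylor} of orders $0,\dots,4$ belong to $\mathcal E$.

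Fix an interval $J$ and let $T\le1$.
On $\Omega_J$ the fifth derivative of \eqref{taylor} is bounded by $C\Xi^5$ for $0\le y\le\eps$ and $\theta\in K$.
So \eqref{test} implies
\[
\Big|\sum_ic_iL(\theta_i)\Big|\le C\eps^5\Xi^5\quad\text{on }\Omega_J.
\]
Let $\zeta$ be an unbiased estimator of $g$ and $M^2=\sup_K\E_\theta\zeta^2$.
By Proposition~\ref{p:loc}, $dQ\le C\,d\Prob_{\theta_1}$ on $\Omega_J$, and
\[
1=\sum_ic_i\E_{\theta_i}\zeta\le C\eps^5\,\E_{\theta_1}\big[|\zeta|\,\Xi^5\big]+CMe^{-\rho_J^2/(4T)}\le CM\eps^5,
\]
where we used the Cauchy--Schwarz inequality and Lemma~\ref{l:Xi}.
Therefore $\sup_K\var_\theta\zeta\ge cT^{-5}-\max_Kg^2$.
\end{proof}

\begin{remark}
In the coordinates $(a-br_0,b)$, the Fisher information matrix is
\[
\frac1{\sigma^2}\int_0^T\E_\theta\bigg[r_t^{-2\beta}\begin{pmatrix}1&r_0-r_t\\ r_0-r_t&(r_0-r_t)^2\end{pmatrix}\bigg]dt.
\]
By It\^o's formula, as $T\to0$ its diagonal entries are equivalent to $T/(\sigma^2r_0^{2\beta})$ and $T^2/2$, and the off-diagonal entry is $O(T^2)$.
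So the Cram\'er--Rao bound for $b$ is equivalent to $2T^{-2}$, and it misses the true order by three powers of $T$.
\end{remark}

\subsection{Estimation on a long interval}

We now use $\theta_1^\circ$ to start a one-step procedure in the sense of Le Cam.
Unbiasedness is preserved if the information matrix is estimated from the beginning of the sample and the preliminary estimator is taken from its end.

Treat $\theta$ as a column and put
\[
\psi(x)=\frac1{\sigma x^\beta}\binom1{-x},\qquad I=\int_0^\infty\psi(x)\psi(x)^\top p_\infty(x)\,dx.
\]
The matrix $I$ is positive definite. By \cite[Sec.~3]{MRD}, the maximum likelihood estimator satisfies
\begin{equation}\label{mle}
\hat\theta_T-\theta=\Big(\int_0^T\psi\psi^\top(r_t)\,dt\Big)^{-1}\int_0^T\psi(r_t)\,dW_t,
\end{equation}
and $\sqrt T(\hat\theta_T-\theta)$ converges in law to $\mathcal N(0,I^{-1})$.
For $T\ge27$ let $n=\lfloor T^{2/3}\rfloor$ and
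\[
I_1=\frac1n\Big(\Id+\int_0^n\psi\psi^\top(r_t)\,dt\Big),\qquad I_2=\frac1{T-2n}\int_n^{T-n}\psi\psi^\top(r_t)\,dt.
\]
Split $[T-n,T]$ into $n$ unit intervals, compute $\theta_1^\circ$ from the path on each of them, and let $\bar\theta$ be the average. Define
\[
\theta_T^*=\frac{I_1^{-1}}{T-2n}\int_n^{T-n}\psi(r_t)\frac{dr_t}{\sigma r_t^\beta}+(\Id-I_1^{-1}I_2)\,\bar\theta.
\]

\begin{thm}
For every $\theta\in\Theta$ and $T\ge27$, the estimator $\theta_T^*$ has moments of all orders and $\E_\theta\theta_T^*=\theta$.
As $T\to\infty$, $\sqrt T(\theta_T^*-\hat\theta_T)\to0$ in probability and $T\operatorname{Cov}_\theta\theta_T^*\to I^{-1}$.
\end{thm}

\begin{proof}
By \eqref{sde},
\[
\theta_T^*-\theta=\frac{I_1^{-1}}{T-2n}\int_n^{T-n}\psi(r_t)\,dW_t+(\Id-I_1^{-1}I_2)(\bar\theta-\theta).
\]
The Markov property, Theorem~\ref{t:unb} and Proposition~\ref{p:mom} show that $\bar\theta-\theta$ is an average of $n$ martingale differences bounded in every $L^p$.
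Also $|I_1^{-1}|\le n$, so all factors have moments of all orders.
The first term is centered given the path up to time $n$, and the second one is centered given the path up to time $T-n$. This proves unbiasedness.

Burkholder's inequality gives $\|\bar\theta-\theta\|_p\le Cn^{-1/2}$, and Proposition~\ref{p:mom} gives $\|I_1-I\|_p+\|I_2-I\|_p\le Cn^{-1/2}$, for all $p$.
Matrix inversion is Lipschitz in a neighborhood of $I$, and the probability that $I_1$ lies outside it decays faster than any power of $n$.
Hence $\|I_1^{-1}-I^{-1}\|_p\le Cn^{-1/2}$, and the second term is $O(1/n)$ in $L^2$.
The integral of $\psi\,dW$ over $[0,n]\cup[T-n,T]$ is $O(\sqrt n)$ in every $L^p$. Consequently,
\[
\Big\|\sqrt T(\theta_T^*-\theta)-\frac{I^{-1}}{\sqrt T}\int_0^T\psi(r_t)\,dW_t\Big\|_2\le CT^{-1/6}.
\]
Both limits now follow from \eqref{mle}, the It\^o isometry and Proposition~\ref{p:mom}.
\end{proof}

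\section{An alternative construction for $\beta=\frac12$}\label{sec:cir}

For $\gamma=1$ the exponents in \eqref{V} coincide in pairs, and the polynomial $\pi$ is undefined.
We look instead for adapted weights $H$ and a nonrandom level $y_0$ such that
\begin{equation}\label{weights}
\int_0^TH_t\,dt=1,\qquad\int_0^TH_tr_t\,dt=y_0\qquad\text{a.\,s.}
\end{equation}
Then $\int_0^TH_t\,dr_t$ differs from $a-by_0$ by a stochastic integral, and two levels determine $(a,b)$.
Adapted weights that satisfy such equations approximately were used for bias reduction by \cite{Deshpande}. Here the equations have to hold exactly.

Replacing $r$ by $2r/\sigma^2$, we assume in the construction that $\sigma^2=2$. Feller's condition is not required.
Let $T\le T_0$, fix $\alpha\in(0,1]$, and put
\[
\eta=\frac\alpha{10},\qquad k_t=\frac{1+2\alpha}T\Big(\frac T{T-t}\Big)^{1+\alpha},\quad0\le t<T.
\]
Constants may now depend on $\alpha$. Since $k_t\ge(1+2\alpha)/(T-t)$, we have
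\begin{equation}\label{k}
k_t\ge1/T_0,\qquad0\le\dot k_t\le(1-\alpha/3)k_t^2.
\end{equation}
Choose $\xi_0\in\{0,\eta/2\}$ and $y_0=r_0+(1+\xi_0)/k_0$.
Given the path of $r$, let $y$ solve the ordinary differential equation
\[
\dot y_t=-\frac{\dot k_t}{k_t^2}(1+\xi_t)-k_t(1+r_t)\,\xi_t\Psi_t^2,\quad\text{where }\
\xi_t=k_t(y_t-r_t)-1,\quad\Psi_t=\frac1{\eta^2-\xi_t^2}.
\]
The solution is unique and adapted, and it exists as long as $\Psi$ stays finite.
It is a differentiable curve that follows $r$ from above at a distance close to $1/k_t$. Define
\[
\kappa_t=\frac1{y_t-r_t},\qquad Y_t=\exp\Big\{-\int_0^t\kappa_s\dot y_s\,ds\Big\},\qquad H_t=-\dot Y_t.
\]

\begin{lem}\label{l:cir}
For every $\theta\in\Theta$ the process $H$ is a.\,s.\ defined on $[0,T)$ and satisfies \eqref{weights}. Moreover,
\[
\sup_{\theta\in K}\E_\theta\int_0^TH_t^2(1+r_t)^2\,dt\le CT^{-7}\exp\Big\{\frac{2(1+\alpha)(1+2\alpha)}{2+\alpha}\cdot\frac{r_0}T\Big\}.
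\]
\end{lem}

\begin{proof}
Recall that the positive moments of $r_t$ are bounded for $t\le T_0$, $\theta\in K$. We have
\[
d\xi_t=-k_t^2(1+r_t)\,\xi_t\Psi_t^2\,dt-k_t\,dr_t.
\]
For $n\ge1$, It\^o's formula and \eqref{k} show that the drift of $\Psi^n$ is at most
\[
k^2(1+r)\big(-2n\xi^2\Psi^{n+3}+C\Psi^{n+2}\big)\le Ck^2(1+r),
\]
because $\xi^2\Psi\to\infty$ as $|\xi|\to\eta$.
Stopping when $\Psi$ reaches a large level and letting this level grow, we conclude that $\Psi$ does not explode before $T$ and that
\begin{equation}\label{Psi}
\E_\theta\Psi_t^n\le C_nk_t^2,\qquad t<T.
\end{equation}
In particular, $\kappa=k/(1+\xi)$ satisfies $|\kappa-k|\le\alpha k/9$.

Put $D=Y(y-r)>0$. Then $dD=-Y\,dr=-\kappa D\,dr$.
Let $p=2+\alpha$ and $q_t=(p-1)k_t+b/2$.
Since $d[r]_t=2r_t\,dt$, the drift of $D^pe^{qr}$, divided by $D^pe^{qr}$, equals
\begin{multline*}
(q-p\kappa)(a-br)+r\big(\dot q+p(p-1)\kappa^2-2p\kappa q+q^2\big)\\
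=a\Big(\frac b2-k+p(k-\kappa)\Big)+r\Big((p-1)\big(\dot k-k^2+p(\kappa-k)^2\big)-\frac{b^2}4\Big).
\end{multline*}
By \eqref{k} and the bound on $|\kappa-k|$, this is at most $a(b-k)/2$.
A nonnegative local supermartingale is a supermartingale, $q\ge0$, and $D_0\le C$. Hence
\begin{equation}\label{D}
\E_\theta D_t^p\le C\exp\Big\{(p-1)k_0r_0-\frac a2\int_0^tk_s\,ds\Big\}.
\end{equation}
Here $\int_0^tk_s\,ds=\frac{1+2\alpha}\alpha\big((\frac T{T-t})^\alpha-1\big)$, so the right-hand side of \eqref{D} tends to zero faster than any power of $T-t$.

Now $|H|=\kappa^2|\dot y|D\le Ck^3(1+r)\Psi^2D$. By H\"older's inequality, \eqref{Psi} and \eqref{D},
\[
\E_\theta\big[H_t^2(1+r_t)^2\big]\le Ck_t^8\exp\Big\{\frac{2(p-1)}pk_0r_0-\frac ap\int_0^tk_s\,ds\Big\}.
\]
Integration with the substitution $t=T(1-u)$ gives the stated bound.

Finally, $\frac d{dt}(Yy)=-Hy+H(y-r)=-Hr$, so that
\[
\int_0^tH_s\,ds=1-Y_t,\qquad\int_0^tH_sr_s\,ds=y_0-Y_ty_t.
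\]
The left-hand sides converge a.\,s.\ as $t\uparrow T$.
By \eqref{D}, both $Y_t=\kappa_tD_t$ and $Y_ty_t=D_t+Y_tr_t$ tend to zero in probability. This proves \eqref{weights}.
\end{proof}

\begin{thm}\label{t:cir}
Let $\beta=\frac12$. For every $T>0$ there exist unbiased estimators of $a$ and $b$, and
\[
\limsup_{T\to0}T\log\Risk_T\le\frac{2r_0}{\sigma^2}.
\]
\end{thm}

\begin{proof}
The process $H$ is continuous and adapted on $[0,T)$.
Hence $U=\int_0^TH_t\,dr_t$ has a version that is the same Borel functional of the path for all $\theta$ \citep{Karandikar}.
By Lemma~\ref{l:cir},
\[
U=a-by_0+\int_0^TH_t\sqrt{2r_t}\,dW_t,
\]
where the integral is centered and square integrable.
Let $(U,y_0)$ correspond to $\xi_0=0$ and $(U',y_0')$ to $\xi_0=\eta/2$. Then
\[
b_T^\circ=\frac{U-U'}{y_0'-y_0},\qquad a_T^\circ=U+y_0b_T^\circ
\]
are unbiased.
Since $y_0'-y_0$ is a constant multiple of $T$, their variances do not exceed $CT^{-2}$ times the bound of Lemma~\ref{l:cir}.
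Let $T\to0$ and then $\alpha\to0$. On returning to the original scale, $r_0$ becomes $2r_0/\sigma^2$.
\end{proof}

\begin{remark}
The proof of Lemma~\ref{l:cir} shows that $\int_0^TY_t\,dr_t=y_0-r_0>0$ a.\,s.
In financial terms, $Y$ is an arbitrage strategy with differentiable paths.
Arbitrage of this kind, without differentiability, is known for Bessel processes \citep{DS}.
It is possible because the driftless process can be absorbed at zero.
The probability of absorption by time $T$ is $\exp\{-2r_0/(\sigma^2T)\}$, which explains the constant in Theorem~\ref{t:cir}.
\end{remark}

\section{Lower bounds for $\beta=0,\frac12,1$}\label{sec:lower}

In each of these three models the likelihood satisfies a linear relation that the functions $a$ and $b$ violate.
The relation involves parameter values outside $\Theta$, and we reach them by analytic continuation.
For a function $F(a,b)$ put
\[
\Lambda F=\begin{cases}
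\sigma^2\big(\frac{\sigma^2}2\partial_a^2+r_0\partial_a+\partial_b\big)F(0,0),&\beta=0,\\[3pt]
\sigma^2\partial_bF(0,0)+r_0\big(F(\sigma^2,0)-F(0,0)\big),&\beta=\frac12,\\[3pt]
\sigma^2r_0\,\partial_aF(0,-\sigma^2)-F(0,-\sigma^2)+F(0,0),&\beta=1.
\end{cases}
\]

\begin{lem}\label{l:rel}
In all three cases $\Lambda a=\sigma^2r_0$, $\Lambda b=\sigma^2$, and $\Lambda L=0$ $Q$-a.\,s.\ on every $\Omega_J$.
For $\beta=0$ the last identity holds $Q$-a.\,s.\ on the whole path space.
\end{lem}

\begin{proof}
The values of $\Lambda a$ and $\Lambda b$ are immediate, and $L(0,0)=1$.
The rest follows from \eqref{lik} and It\^o's formula.
For $\beta=0$, with $\Delta=r_T-r_0$, we have at the origin
\[
\sigma^2\partial_aL=\Delta,\qquad\sigma^4\partial_a^2L=\Delta^2-\sigma^2T,\qquad\sigma^2\partial_bL=-\tfrac12(\Delta^2-\sigma^2T)-r_0\Delta.
\]
For $\beta=\frac12$ we have $\sigma^2\partial_bL(0,0)=r_0-r_T$ and $L(\sigma^2,0)=r_T/r_0$.
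For $\beta=1$ we have $L(0,-\sigma^2)=r_T/r_0$ and $\sigma^2\partial_a\log L(0,-\sigma^2)=1/r_0-1/r_T$.
\end{proof}

\begin{thm}\label{t:exp}
As $T\to0$,
\[
T\log\Risk_T\to\frac{2r_0}{\sigma^2}\quad\text{if }\beta=\tfrac12,\qquad\qquad
T\log\Risk_T\to\infty\quad\text{if }\beta=1.
\]
\end{thm}

\begin{proof}
Fix $J$ and let $T\le1$.
Let $\zeta$ be an unbiased estimator of $g$ with $M^2=1+\sup_K\E_\theta\zeta^2<\infty$.
No constant below depends on $\zeta$. Consider
\[
F(\theta)=\int_{\Omega_J}\zeta L(\theta)\,dQ-g(\theta),\qquad\theta\in\mathbb C^2.
\]
By Proposition~\ref{p:loc}, $\int_{\Omega_J}|\zeta|\,dQ\le CM$, the function $F$ is entire, and $|F|\le C_RM$ on the polydisc of radius $R$ centered at the origin.
For $\theta\in K$ we have $F(\theta)=-\E_\theta[\zeta\mathbf1_{\Omega_J^c}]$, so that
\[
\sup_K|F|\le CMe^{-\rho_J^2/(4T)}.
\]
On the other hand, $\Lambda F=-\Lambda g\ne0$ by Lemma~\ref{l:rel}.

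Let $\mathcal U$ be an open polydisc centered at the origin that contains $K$ and the points appearing in $\Lambda$.
By Cauchy's inequalities, $|\Lambda F|\le C\sup_{\mathcal U}|F|$.
Let $P_n$ be the Taylor polynomial of $F$ at the origin of total degree $n$.
For any $N\ge1$, Cauchy's inequalities on $e^N\mathcal U$ give
\[
\sup_{\mathcal U}|F-P_n|\le C_NMe^{-Nn}.
\]
By Bernstein's lemma, a polynomial of degree at most $n$ bounded by $1$ on $[-1,1]$ is bounded by $(1+2|z|)^n$ at $z\in\mathbb C$.
Applying it in each variable, we get $\sup_{\mathcal U}|P_n|\le C_0^n\sup_K|P_n|$, where $C_0\ge1$ depends only on $K$ and $\mathcal U$.
Combining these estimates, we obtain
\[
|\Lambda g|\le C_NM\,C_0^n\big(e^{-\rho_J^2/(4T)}+e^{-Nn}\big).
\]
Take $n=\lceil\rho_J^2/(4NT)\rceil$. As $g$ is bounded on $K$, it follows that, for $N>\log C_0$,
\[
\liminf_{T\to0}T\log\Risk_T\ge\frac{\rho_J^2}2\Big(1-\frac{\log C_0}N\Big).
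\]
Let $N\to\infty$ and then $J\uparrow(0,\infty)$.
For $\beta=1$ we have $\rho_J\to\infty$.
For $\beta=\frac12$ we have $\rho_J\to2\sqrt{r_0}/\sigma$, and Theorem~\ref{t:cir} supplies the matching upper bound.
\end{proof}

In the Vasicek model the truncation to $\Omega_J$ is unnecessary, and the conclusion is stronger.

\begin{thm}
Let $\beta=0$ and $T>0$. Neither $a$ nor $b$ has an estimator that is unbiased and has finite variance for all $\theta\in\Theta$.
\end{thm}

\begin{proof}
In this case $d\Prob_\theta=L(\theta)\,dQ$ on the whole path space, and $(r-r_0)/\sigma$ is a Wiener process under $Q$.
By It\^o's formula,
\[
|\log L(\theta)|\le C_T|\theta|\Big(1+\max_{t\le T}r_t^2\Big),\qquad\theta\in\mathbb C^2,\ |\theta|\le1.
\]
Take $\theta_1\in\Theta$ and put $\bar L=\sup_{|\theta|\le|\theta_1|}|L(\theta)|$.
If $|\theta_1|$ is small enough, then $\bar L^2/L(\theta_1)$ is $Q$-integrable, because the maximum of a Wiener process has Gaussian tails.
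If $\zeta$ is an unbiased estimator of $g$, then
\[
\Big(\int|\zeta|\,\bar L\,dQ\Big)^2\le\E_{\theta_1}\zeta^2\cdot\int\frac{\bar L^2}{L(\theta_1)}\,dQ<\infty.
\]
So $F(\theta)=\int\zeta L(\theta)\,dQ$ is holomorphic in the ball $|\theta|<|\theta_1|$ and can be differentiated under the integral sign.
It coincides with $g$ on a nonempty open subset of $\R^2$, and hence on the whole ball.
But $\Lambda F=0$ and $\Lambda g\ne0$ by Lemma~\ref{l:rel}, a contradiction.
\end{proof}

\begin{remark}
The lower bounds in Theorems~\ref{t:five} and~\ref{t:exp} use unbiasedness only on $K$.
So even knowing that $\theta$ lies in a given small rectangle does not change these rates.
We have not determined whether $T^5\Risk_T$ converges for $\beta\in(\frac12,1)$, nor whether $\Risk_T$ is finite for $\beta=1$.
\end{remark}

\end{document}
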